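\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Selling Ahead of the Season:\\ A Square-Root Law for Pricing with a Limited Shelf-Life}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist commits to a price for each day, and buyers may store the good at a linear cost. The good keeps its full value for $d\ge2$ days and a fraction $r<1$ of it afterwards. Ashari Ghomi, Borodin and Lev gave the guarantee $\frac{1-r}{d}M$ on the seller's revenue, where $M$ is her revenue when storage is impossible, and stated that it is tight. We improve this guarantee by a factor of up to order $\sqrt d$, showing that the worst-case fraction of $M$ is
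\[
\Theta\Big(\min\Big\{\frac1d,\ \frac{1-r}{\sqrt d}\Big\}\Big).
\]
The fraction is exactly $1/d$ when $d\ge200$ and $r\le1-8/\sqrt d$. As $d\to\infty$ it is $(1-o(1))\min\{1/d,(1-r)/\varphi(d)\}$, uniformly in $r$, where $\varphi(d)$ is a weighted Erd\H{o}s--Szekeres constant lying between $\sqrt d-\frac12$ and $\sqrt{3d/2}+0.3$. We also compute optimal prices in polynomial time for all $d$ and $r$, which answers a question from the same paper.
\end{abstract}

\section{Introduction}

A seller whose customers can store her product competes with her own past prices. A discount meant for today's buyers is also available to those who will consume tomorrow, even if they would have paid far more. When prices are announced in advance this is a Stackelberg game, and a basic question is how much revenue the leader loses because the followers can store.

Ashari Ghomi, Borodin and Lev~\cite{ABL} posed this question for goods with a shelf-life of $d$ days. Their benchmark is the revenue $M$ that could be earned if nothing could be stored. For \textbf{perishable} goods, which are worthless once they expire, they proved that the seller can earn $M/d$ and that no better guarantee is possible. For \textbf{degradable} goods, which keep a fraction $r$ of their value, they gave the guarantee $\frac{1-r}{d}M$ and stated that it too is tight (Theorems 4.6 and 4.7 of~\cite{ABL}, whose proofs are omitted there).

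We show that the two losses, $1/d$ and $1-r$, do not multiply. The reason is that the seller can make use of storage herself. Suppose storage is free and values rise steeply from day to day. She can post the price meant for day $t$ on day $t-d+1$. A unit bought then is still fresh on day $t$, but has degraded by the time the higher-valued buyers of day $t+1$ need it. This is impossible in the first days of the horizon, and the factor $1/d$ comes from those days alone. The factor $1-r$, on the other hand, is caused by old cheap offers, and in the first days there are none.

Let $\rho(d,r)$ be the worst-case ratio of the optimal revenue to $M$, over all horizons, valuations and linear storage costs. In Section~\ref{sec:bounds} we prove that for all $d\ge2$ and $0\le r<1$,
\[
\min\Big\{\frac1d,\ \big(1-O(d^{-1/6})\big)\frac{1-r}{\varphi(d)}\Big\}
\ \le\ \rho(d,r)\ \le\
\min\Big\{\frac1d,\ \frac{1-r}{\varphi(d)}\Big\}.
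\]
Here $\varphi(d)=\Theta(\sqrt d)$ is a purely combinatorial quantity, which we determine up to a factor of $\sqrt{3/2}+o(1)$. We also prove that $\rho(d,r)=1/d$ for $d\ge200$ and $r\le1-8/\sqrt d$. In this range the residual value costs the seller nothing in the worst case. The tightness statement of~\cite[Theorem 4.7]{ABL} therefore fails for every fixed $r\in(0,1)$ once $d$ is large. We show that it also fails for every fixed $d\ge2$ once $r$ is close to $1$. Even for perishable goods, the guarantee rises from $M/d$ to $\Omega(M/\sqrt d)$ if a constant share of $M$ comes after day $d$.

In Section~\ref{sec:alg} we turn to computation. With $T$ days and $N$ units of demand per day, the algorithm of~\cite{ABL} for perishable goods takes time $O((NT)^d\,dT)$, and its authors ask whether the exponential dependence on $d$ is needed. We reduce the number of operations to $O(NT^2d)$, and give a polynomial algorithm for degradable goods as well.

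\section{Related Work}

Berbeglia, Rayaprolu and Vetta~\cite{BRV} studied pre-announced prices for indivisible goods with unlimited shelf-life. With linear storage costs they found that some optimal pricing induces no storage, and computed one by dynamic programming. The work closest to ours is~\cite{ABL}, whose model and benchmark we use. Its $M/d$ guarantee comes from opening the market on one day out of every $d$. We know of no later improvement of its bounds.

Besbes and Lobel~\cite{BL} and Borgs et al.~\cite{Borgs} gave efficient dynamic programs for selling to customers who wait for the lowest price in a time window. After reversing time, perishable goods with free storage are of this kind, so polynomial solvability of that special case should be credited to their line of work. Section~\ref{sec:alg} also handles storage costs and residual values.

Our bounds rest on a variant of the Erd\H{o}s--Szekeres theorem on monotone subsequences~\cite{ES}. Unimodal subsequences were studied by Chung~\cite{Chung}. A weighted form of the theorem is implicit in Wagner~\cite{Wagner} and explicit in Tidor, Wang and Yang~\cite{TWY}. We use Seidenberg's idea~\cite{Seid} of giving each term two labels. Reading weighted labels as a packing of squares is also a known idea, which appears in the discussion of Erd\H{o}s Problem 1026~\cite{E1026}. We adapt it to subsequences that need only be unimodal inside each window of a sequence of arbitrary length. The log-uniform random price in Lemma~\ref{lem:cheap} is a standard device in unlimited-supply pricing (cf.~\cite{BBM}).

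\section{Model}

A seller with unlimited supply announces prices $p_1,\dots,p_T\in[0,\infty]$, where $\infty$ stands for a price above every value. Any price that we leave unspecified is $\infty$. On day $t$ there are $N$ \emph{units} of demand, with known values $v(1,t)\ge\dots\ge v(N,t)\ge0$. Storage costs $c\ge0$ per unit per day. Throughout, $d\ge2$ and $0\le r<1$.

The offer of day $s\le t$ is \emph{fresh} on day $t$ if $t-s<d$, and \emph{stale} otherwise. A day-$t$ unit of value $v$ that takes this offer has utility
\[
q(t-s)\,v-p_s-c(t-s),
\]
where the quality $q(t-s)$ is $1$ for a fresh offer and $r$ for a stale one. Perishable goods are the case $r=0$. An offer is \emph{acceptable} if its utility is non-negative. Each unit takes a best acceptable offer if there is one. As in~\cite{ABL}, ties go to the latest day. The units may belong to separate buyers or to one buyer with decreasing marginal values. The two readings agree, since the independent choices give higher values weakly higher quality (see the next proof).

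Let $\OPT$ be the optimal revenue. Let $\pi_t$ be a value of day $t$ that maximizes $p\cdot|\{i:v(i,t)\ge p\}|$ over $p$, and let $M_t$ be the maximum. Then $M=\sum_tM_t$, and $\rho(d,r)$ is the infimum of $\OPT/M$ over all $T,N,v,c$ with $M>0$. We say that \emph{day $t$ pays} $P$ if a day-$t$ unit of value $\pi_t$ pays the seller $P$. It is enough to follow this one unit.

\begin{observation}\label{obs:mono}
If, under a random pricing, each day $t$ pays at least $\gamma_t\pi_t$ in expectation, then $\OPT\ge\sum_t\gamma_tM_t$.
\end{observation}
\begin{proof}
It suffices to show that, for fixed prices, payments on day $t$ are non-decreasing in the value. Let $v<v'$ and suppose $v$ buys on day $s$. Then $v'$ has an acceptable offer, and buys on some day $s'$. Adding the two optimality conditions gives $(v'-v)(q(t-s')-q(t-s))\ge0$. If the qualities are equal, both units take the latest offer of least total cost at that quality, so $s=s'$. Otherwise $s'>s$. Since $v$ did not prefer the higher quality, $p_{s'}+c(t-s')\ge p_s+c(t-s)$, and so $p_{s'}\ge p_s$.
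\end{proof}

\section{$d$-Day Shelf-Life with Fractional Value}\label{sec:bounds}

We first study the sets of days that the seller can serve together. We then turn these sets into revenue guarantees, and finally show that the guarantees are tight.

\subsection{Valley-Free Sets}

Given a real sequence $\pi_1,\dots,\pi_n$, a \emph{valley} is a triple of indices $t^-<t<t^+$ with
\[
t^+-t^-\le d\qquad\text{and}\qquad\pi_t<\min\{\pi_{t^-},\pi_{t^+}\}.
\]
A set of indices is \emph{valley-free} if it contains no valley. Let $\varphi=\varphi(d)$ be the supremum of
\[
\frac{\sum_tw_t}{\max\{\sum_{t\in S}w_t:\ S\text{ valley-free}\}}
\]
over all finite sequences of distinct reals and all positive weights $w_t$. Allowing ties or zero weights does not change $\varphi$: breaking ties can only create valleys, and the ratio is continuous in the weights.

\begin{theorem}\label{thm:phi}
Let $m$ be the integer nearest to $\sqrt d$. Then
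\[
m\le\varphi(d)\le\sqrt{\tfrac32d-1}+1-\tfrac1{\sqrt2}.
\]
In particular, $\varphi(d)<d$ for every $d\ge2$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix a sequence of distinct reals with positive weights. For each integer $t$, let $F(t)$ be the largest weight of a valley-free set of indices that are at most $t$. Thus $F(t)=0$ for $t\le0$. Put $F=F(n)$. Define recursively
\begin{align*}
a_t&=\max\big(\{F(t-d)\}\cup\{a_s+w_s:\ s<t,\ \pi_s<\pi_t\}\big),\\
b_t&=\max\big(\{a_t\}\cup\{b_s+w_s:\ s<t,\ \pi_s>\pi_t\}\big).
\end{align*}
Unfolding the recursion shows that $b_t+w_t$ equals $F(t_0-d)$ plus the weight of a subsequence $U$ that starts at some $t_0$, ends at $t$, and first increases and then decreases. The set $U$ has no valley. Nor does its union with a valley-free set of indices at most $t_0-d$: a valley meeting both parts would have $t^-=t_0-d$ and $t^+=t_0$, and the union has no index between these. Hence
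\begin{equation}\label{eq:box}
F(t-d)\le a_t\le b_t<b_t+w_t\le F(t).
\end{equation}

The open squares $Q_t=(a_t,a_t+w_t)\times(b_t,b_t+w_t)$ are pairwise disjoint, because for $s<t$ either $a_t\ge a_s+w_s$ or $b_t\ge b_s+w_s$. Let $\ell_t\le w_t$ be the length of $\{z:(z,z)\in Q_t\}$. These sets are disjoint subsets of $[0,F]$, so $\sum_t\ell_t\le F$. As $a_t\le b_t$, the part of $Q_t$ above the diagonal has area $A_t=w_t^2-\ell_t^2/2$. Let $Q_t^*$ be this part together with its mirror image in the diagonal. The sets $Q_t^*$ are pairwise disjoint and have area $2A_t$. By~\eqref{eq:box}, $Q_t^*\subseteq(F(t-d),F(t))^2$.

Let $J_i=(F(i-1),F(i)]$, let $f_i$ be its length, and put
\[
G_i=\sum_{j:\,|j-i|<d}f_j,\qquad H_t=\sum_{j=t-2d+2}^{t+d-1}f_j.
\]
Consider the measure with density $1/G_i$ on each non-empty cell $J_i\times J_j$ with $|i-j|<d$. Its total mass is $\sum_if_i=F$. The set $Q_t^*$ is covered by the cells with $t-d<i,j\le t$, and for such $i$ we have $G_i\le H_t$. Therefore $\sum_t2A_t/H_t\le F$. Also $\sum_tH_t\le(3d-2)F$. The Cauchy--Schwarz inequality now gives
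\[
\sum_t\sqrt{A_t}\le\sqrt{\tfrac32d-1}\;F.
\]
Finally, let $\kappa=1-1/\sqrt2$, so that $2\kappa-\kappa^2=\frac12$. Since $\ell_t\le w_t$,
\[
(w_t-\kappa\ell_t)^2\le w_t^2-(2\kappa-\kappa^2)\ell_t^2=A_t.
\]
Thus $\sum_tw_t\le\sum_t\sqrt{A_t}+\kappa F$, which proves the upper bound.

\emph{Lower bound.} Note that $d\ge m^2-m+1$. Take $K$ consecutive blocks of $m$ terms, all of weight $1$. The terms increase within each block, and each block lies entirely below the previous one.

Let $S$ be valley-free. Suppose a block contains $k\ge1$ members of $S$, and the last earlier block that meets $S$ is $h$ blocks before it. We claim that $h\ge k$. If not, then $k\ge2$ and $h\le k-1$. Let $t^-$ be a member of $S$ in the earlier block, and let $t<t^+$ be the first two members in the later one. The position of $t^+$ in its block is at most $m-k+2$, so
\[
t^+-t^-\le hm+m-k+1\le k(m-1)+1\le d.
\]
This is a valley, and the claim follows. Summing over the blocks gives $|S|\le m+K-1$. Hence $\varphi\ge mK/(m+K-1)$, and we let $K\to\infty$.
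\end{proof}

We will need weighted statements of this kind in their dual form.

\begin{lemma}\label{lem:random}
\textup{(a)} Every finite real sequence has a random valley-free set $S$ with $\Pr[t\in S]\ge1/\varphi$ for all $t$.

\textup{(b)} For every $\alpha>0$, every real sequence of length $d$ has a random non-decreasing subsequence $I$ and a random non-increasing subsequence $D$ with
\[
\alpha\Pr[t\in I]+\Pr[t\in D]\ge2\sqrt{\alpha/d}\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Part (a) is the minimax theorem applied to the definition of $\varphi$. For (b), take non-negative weights with sum $1$. Let $A$ and $B$ be the largest weights of a non-decreasing and of a non-increasing subsequence. The weighted Erd\H{o}s--Szekeres theorem~\cite[Theorem 3.2]{TWY} gives $AB\ge\sum_tw_t^2$, which is at least $1/d$. So $\alpha A+B\ge2\sqrt{\alpha/d}$. Apply the minimax theorem to pairs $(I,D)$.
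\end{proof}

\subsection{Revenue Guarantees}

Set
\[
\theta=\min\{1-r,\ 1-1/d\},\qquad\Lambda=1+2\ln d,
\]
and note that $\theta\ge(1-1/d)(1-r)$. We may assume $T\ge2d$, since appending days with no demand changes neither $\OPT$ nor $M$.

Days $1,\dots,d$ are \emph{early} and the others are \emph{late}. Selling in advance works only if the value covers the cost of storage, so we make a second distinction. An early day $t$ is \emph{cheap} if $\pi_t<c(t-1)$. A late day $t$ is \emph{cheap} if $(1-\theta)\pi_t<cd$. All other days are \emph{dear}. Every cheap day has $\pi_t<cd^2$. A cheap late day has $r\pi_t<cd$, so it finds no stale offer acceptable.

\begin{lemma}\label{lem:cheap}
Every interval $W$ of days has a random pricing under which each cheap day $t\in W$ pays $\pi_t/\Lambda$ in expectation, provided that it has no acceptable offer outside $W$.
\end{lemma}
\begin{proof}
If $c=0$ there are no cheap days, so let $c>0$. With probability $1/\Lambda$, post $\min\{\pi_s,c\}$ on each $s\in W$. Any earlier offer costs at least $c$ in storage, so day $t$ pays $\min\{\pi_t,c\}$. With the remaining probability, post one price $z$ throughout $W$, where $z$ has density $1/(\Lambda z)$ on $[c,cd^2]$. Then day $t$ pays $z$ whenever $z\le\pi_t$. Its expected payment is $(\min\{\pi_t,c\}+\max\{\pi_t-c,0\})/\Lambda=\pi_t/\Lambda$.
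\end{proof}

The next lemma serves a valley-free set of late days, while protecting a sale at price $x$ to an early day $j$. Say that $(j,x)$ \emph{blocks} a late day $t$ if
\[
t<j+d\qquad\text{and}\qquad\pi_t<x+cd.
\]

\begin{lemma}\label{lem:dear}
Let $S$ be a valley-free set of dear late days, let $j\le d$, and let $x\ge0$. There is a pricing with $p_1=x$ and $p_s\ge x$ for all $s\le j$, under which every $t\in S$ that is not blocked by $(j,x)$ pays at least $\theta\pi_t$.
\end{lemma}
\begin{proof}
For $t\in S$, let $t^-$ and $t^+$ be the nearest members of $S$ to its left and right whose value exceeds $\pi_t$. Use $-\infty$ and $+\infty$ if there are none. As $S$ is valley-free, $t^+-t^->d$. Put $s_t=\min\{t,\ t^+-d\}$. The interval $[s_t,s_t+d-1]$ contains $t$ and lies strictly between $t^-$ and $t^+$. So $\pi_t$ is the largest value among the members of $S$ in this interval. In particular, $s_t=s_{t'}$ implies $\pi_t=\pi_{t'}$. Also $s_t\ge t-d+1\ge2$.

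Post $x$ on day $1$, and $\theta\pi_t$ on day $s_t$ for each $t\in S$. Then raise to $x$ every price on days $1,\dots,j$ that is below $x$.

Let $t\in S$ be unblocked. Every finite offer that is fresh on day $t$ is made on a day $s_{t'}$ with $t\in[s_{t'},s_{t'}+d-1]$. Its price is at least $\theta\pi_{t'}\ge\theta\pi_t$. Since ties go to the later day, it remains to show that the offer of day $s_t$ is acceptable and at least as good as every stale offer.

If this price was not raised, its utility is at least $(1-\theta)\pi_t-cd$. That is non-negative because $t$ is dear, and it is at least $r\pi_t-cd$, which bounds the utility of every stale offer.

If the price was raised, then $s_t\le j$, so $t<j+d$. As $t$ is unblocked, $\pi_t\ge x+cd$, and the offer is acceptable. Every stale offer is made before day $s_t$, so it has price at least $x$, longer storage and lower quality.
\end{proof}

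These lemmas already give the correct order of magnitude for every $d$.

\begin{theorem}\label{thm:all}
Let $M_{\rm late}=\sum_{t>d}M_t$. For every $d\ge2$, every $0\le r<1$ and every linear storage cost,
\[
\OPT\ge\frac{M_{\rm late}}{\varphi/\theta+\Lambda}
\qquad\text{and}\qquad
\OPT\ge\frac{M}{d+\varphi/\theta+\Lambda}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:dear} to the dear late days in the random set of Lemma~\ref{lem:random}(a). Use $(j,x)=(1,0)$, which blocks no day. By Observation~\ref{obs:mono}, the dear late days contribute at most $(\varphi/\theta)\OPT$ to $M$. By Lemma~\ref{lem:cheap}, the cheap late days contribute at most $\Lambda\OPT$. Posting only the price $\pi_t$ on day $t$ earns at least $M_t$, so the early days contribute at most $d\cdot\OPT$.
\end{proof}

For sharp bounds, early and late days have to be served by the same prices. The difficulty is that the sale to an early day may block late days. However, a blocked day cannot afford the offer that blocks it, so it can be charged its full value on another occasion. This makes up for the loss.

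\begin{theorem}\label{thm:main}
For every linear storage cost the following hold.

\textup{(a)} If $d\ge200$ and $0\le r\le1-8/\sqrt d$, then $\OPT\ge M/d$.

\textup{(b)} There is an absolute constant $C$ such that, for all $d\ge2$ and $0\le r<1$,
\[
\OPT\ge\min\Big\{\frac1d,\ \big(1-Cd^{-1/6}\big)\frac{1-r}{\varphi(d)}\Big\}\,M.
\]
\end{theorem}
\begin{proof}
Both parts use one random pricing, with parameters $\eta\ge0$ and an integer $k\le d$ that we fix at the end. In (b) we may assume that $d$ is large, by increasing $C$.

\emph{The pricing.} For an early day $j$ put $x_j=\max\{0,\ \pi_j-c(j-1)\}$. Let $j^*$ minimize $x_j$ among the dear early days; day $1$ is such a day. Call $j^*$ \emph{special}. If there are at most $\lceil\Lambda\rceil$ cheap early days, call all of them special too. Otherwise choose $\lceil\Lambda\rceil$ of them to be special. The remaining early days are \emph{ordinary}. Their number $g$ satisfies $g\ge d-\Lambda-2$.

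Draw an early day $j$ uniformly at random.
\begin{itemize}
\item If $j=j^*$, post $x_{j^*}+c(s-1)$ on every early day $s$.
\item If $j$ is cheap and special, and there are at most $\lceil\Lambda\rceil$ cheap early days, post only $\pi_j$ on day $j$. If $j$ is cheap and special and there are more, apply Lemma~\ref{lem:cheap} to the early days.
\item If $j$ is ordinary, post $x_j$ on day $1$, and independently choose one of the modes below.
\end{itemize}
Let $S$ be given by Lemma~\ref{lem:random}(a) for the late days. If $\eta>0$, let $I$ and $D$ be given by Lemma~\ref{lem:random}(b) for days $d+1,\dots,2d$, with $\alpha=\theta\eta$. Blocking and Lemma~\ref{lem:dear} always refer to the pair $(j,x_j)$. Put $\beta=1-2\eta-(k+\Lambda)/g$.
\begin{enumerate}
\item With probability $\beta$, apply Lemma~\ref{lem:dear} to the dear days of $S$.
\item With probability $\eta$, apply Lemma~\ref{lem:dear} to the dear days of $I$, which form a valley-free set.
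\item With probability $\eta$, post $\pi_t$ on every blocked day $t\in D$.
\item For each $i=1,\dots,k$, with probability $1/g$, post $\pi_{d+i}$ on day $d+i$.
\item With probability $\Lambda/g$, apply Lemma~\ref{lem:cheap} to the late days.
\end{enumerate}

\emph{Dear early days.} Let $t$ be such a day. When $j=j^*$, all its offers have the same total cost $x_{j^*}+c(t-1)\le\pi_t$. It therefore buys on day $t$ and pays this amount, which equals $\pi_t$ if $t=j^*$. If $t\ne j^*$, then $t$ is ordinary. When $j=t$, the offer of day $1$ is acceptable, and in every mode all prices up to day $t$ are at least $x_t$. So the two draws $j=j^*$ and $j=t$ together collect at least $c(t-1)+x_t=\pi_t$. In both cases day $t$ pays at least $\pi_t/d$ in expectation.

\emph{Cheap days.} A cheap early day either has a draw of its own, in which it pays $\pi_t$, or is covered by Lemma~\ref{lem:cheap} with probability at least $\Lambda/d$. A cheap late day rejects the stale offer of day $1$, and mode 5 occurs with overall probability $\Lambda/d$. So every cheap day pays at least $\pi_t/d$ in expectation.

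\emph{Dear late days.} Let $t=d+i$ be dear. Let $z$ be the probability that $j$ is ordinary and blocks $t$, and $u$ the probability that $j$ is ordinary and does not. No $j\le i$ blocks $t$, so
\begin{equation}\label{eq:uz}
u+z=\frac gd,\qquad u\ge\frac{\min\{i,d\}-\Lambda-2}{d},\qquad z=0\ \text{ if }i\ge d.
\end{equation}
If $t$ is blocked, the offer of day $1$ costs it at least $x_j+cd>\pi_t$ and is not acceptable. It then pays $\pi_t$ whenever mode 3 or mode 4 posts a price on day $t$. For mode 3 this uses the fact that the earlier prices along $D$ are at least $\pi_t$. Hence day $t$ pays at least $\gamma_t\pi_t$ in expectation, where
\begin{equation}\label{eq:pay}
\gamma_t=\frac{u\beta\theta}{\varphi}+\eta\big(u\theta\Pr[t\in I]+z\Pr[t\in D]\big)+\frac zg\,\mathbf 1[i\le k].
\end{equation}
The middle term is absent if $\eta=0$. By Observation~\ref{obs:mono}, it remains to bound $\gamma_t$ from below.

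\emph{Part (a).} Take $\eta=0$ and $k=\lfloor d/2\rfloor$. For $d\ge200$ we have $\Lambda\le0.058d$ and $\Lambda+2\le0.068d$. So $g\ge0.932d$ and $\beta\ge1-0.558/0.932>0.4$. Theorem~\ref{thm:phi} gives $\varphi\le1.25\sqrt d$, and $\theta\ge8/\sqrt d$. Therefore
\[
\frac{\beta\theta}{\varphi}\ge\frac{2.56}{d}\ge\frac1g.
\]
If $i\le k$, then $\gamma_t\ge(u+z)/g=1/d$. If $i>k$, then $u\ge0.432$ by~\eqref{eq:uz}, and $\gamma_t\ge0.432\cdot2.56/d>1/d$.

\emph{Part (b).} Take $\eta=\varphi^{-1/3}=\Theta(d^{-1/6})$ and $k=\lceil\eta d+\Lambda+2\rceil$. Then $\beta=1-O(d^{-1/6})$ and $g/d=1-O(\log d/d)$. For large $d$ we have $k\le d$, $\beta>0$ and $g\ge d/2$. Let
\[
\gamma=\min\Big\{\frac1d,\ \frac gd\cdot\frac{\beta\theta}{\varphi}\Big\}.
\]
The first term of~\eqref{eq:pay} is at least $u\gamma d/g$. We claim that the other terms sum to at least $z\gamma d/g$. This is trivial if $i\ge d$. If $i\le k$, the last term suffices, as $\gamma\le1/d$. If $k<i<d$, then $u\ge\eta\ge\eta z$ by~\eqref{eq:uz}. By Lemma~\ref{lem:random}(b), the middle term is then at least
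\[
\eta z\big(\theta\eta\Pr[t\in I]+\Pr[t\in D]\big)
\ \ge\ 2z\sqrt{\frac{\eta^3\theta}{d}}
\ =\ 2z\sqrt{\frac1d\cdot\frac\theta\varphi}
\ \ge\ 2z\gamma\ \ge\ \frac{z\gamma d}{g}.
\]
This proves the claim, and so $\gamma_t\ge(u+z)\gamma d/g=\gamma$. Since $\theta\ge(1-1/d)(1-r)$, part (b) follows.
\end{proof}

\subsection{Tightness}

When the values of different days are far apart, the seller can do essentially nothing better than serve a valley-free set. The bound $1/d$ below is Theorem 4.5 of~\cite{ABL}, and the use of geometrically separated values comes from its proof.

\begin{theorem}\label{thm:upper}
For all $d\ge2$ and $0\le r<1$,
\[
\rho(d,r)\le\min\Big\{\frac1d,\ \frac{1-r}{\varphi(d)}\Big\}.
\]
The second bound holds even among instances with no demand on the early days.
\end{theorem}
\begin{proof}
Let $c=0$ and let $L\ge2$ be an integer. Suppose that some days $t$ are given distinct positive integers $e_t$ and positive integer weights $w_t$. Let $E=\max_te_t$. Give each such day $w_tL^{E-e_t}$ units of value $\pi_t=L^{e_t-E}$, and let all other values be zero. Then $M_t=w_t$.

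Fix any prices. Let $P_t\le\pi_t$ be what day $t$ pays, and let $S=\{t:P_t>\pi_t/L\}$. The days outside $S$ bring at most $M/L$ in total. For $t,t'\in S$,
\begin{equation}\label{eq:sep}
e_t<e_{t'}\quad\Longrightarrow\quad P_t\le\pi_{t'}/L<P_{t'}.
\end{equation}

For the first bound take $T=d$, $e_t=t$ and $w_t=1$. All offers are fresh, so a later day never pays more than an earlier day that buys. By~\eqref{eq:sep}, $|S|\le1$. Hence $\OPT/M\le1/d+1/L$.

For the second bound take any weighted sequence of $n$ distinct reals, with positive integer weights. Let $W$ be its total weight and $F$ the largest weight of a valley-free set. After $d$ days without demand, place $K$ copies of the sequence one after another. In copy $h$, the term of rank $i$ (counting from the smallest) keeps its weight and gets $e_t=(h-1)n+i$. Thus $M=KW$.

The first copy that meets $S$ brings at most $W$. Let $t\in S$ lie in a later copy. By~\eqref{eq:sep}, it has access to an offer of price at most $\pi_t/L<P_t$ and quality at least $r$. So day $t$ buys fresh, and $\pi_t-P_t\ge r\pi_t-\pi_t/L$. That is,
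\[
P_t\le(1-r+1/L)\,\pi_t.
\]
Moreover, $S$ has no valley $t^-<t<t^+$ inside such a copy. Suppose it had one, and let $s$ be the day on which $t$ buys. The interval $[s,s+d-1]$ contains $t$, and at most $d-1$ days lie strictly between $t^-$ and $t^+$. So the interval contains $t^-$ or $t^+$. That day has a fresh offer at price $P_t$, yet by~\eqref{eq:sep} it pays more. This is a contradiction.

The revenue is therefore at most $M/L+W+K(1-r+1/L)F$. Divide by $M$ and let $K,L\to\infty$ to get $\rho(d,r)\le(1-r)F/W$. By continuity and scaling, integer weights can bring $W/F$ arbitrarily close to $\varphi$.
\end{proof}

\begin{corollary}\label{cor:sum}
Let $d\ge2$ and $0\le r<1$. All implied constants below are absolute.
\begin{enumerate}
\item[\textup{(i)}] $\rho(d,r)=\Theta(\min\{1/d,\ (1-r)/\sqrt d\})$.
\item[\textup{(ii)}] $\rho(d,r)=(1-O(d^{-1/6}))\min\{1/d,\ (1-r)/\varphi(d)\}$.
\item[\textup{(iii)}] $\rho(d,r)=1/d$ if $d\ge200$ and $r\le1-8/\sqrt d$.
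\item[\textup{(iv)}] For fixed $d$, $\lim_{r\to1}\rho(d,r)/(1-r)=1/\varphi(d)>1/d$.
\item[\textup{(v)}] Over instances with no demand on the first $d$ days, the infimum of $\OPT/M$ is $(1-O(\log d/\sqrt d))\,(1-r)/\varphi(d)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The lower bounds in (ii) and (iii) are Theorem~\ref{thm:main}. Those in (i), (iv) and (v) follow from Theorem~\ref{thm:all}, using $\theta\ge(1-1/d)(1-r)$ and the fact that $\theta=1-r$ for $r\ge1/d$. Throughout, $\varphi$ is estimated by Theorem~\ref{thm:phi}.
\end{proof}

The authors of~\cite{ABL} also ask about goods that lose their value in several steps. Our proof settles this case when the first step is late enough and not too small.

\begin{corollary}\label{cor:gradual}
Let $d\ge200$. Let the quality $q(a)\ge0$ be any non-increasing function of the age $a$, with $q(a)=1$ for $a<d$ and $q(d)\le1-8/\sqrt d$. With linear storage costs, the infimum of $\OPT/M$ is exactly $1/d$.
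\end{corollary}
\begin{proof}
Put $r=q(d)$. The proof of Observation~\ref{obs:mono} uses only that $q$ is non-increasing. The rest of the proof of Theorem~\ref{thm:main}(a) uses only that fresh offers have quality $1$ and stale offers have quality at most $r$. The first instance in Theorem~\ref{thm:upper} has no stale offers.
\end{proof}

\section{Finding Optimal Prices in Polynomial Time}\label{sec:alg}

We return to the model with a single residual fraction $r$, and assume without loss of generality that $d\le T$. The dynamic program of~\cite{ABL} remembers the last $d-1$ prices. We show that it is enough to remember two offers.

Call $\lambda_s=p_s-cs$ the \emph{level} of day $s$. Let $y_t$ be the lowest level among the offers that are fresh on day $t$, and let $s_t$ be the latest fresh day attaining it. Let $\mu_t=\min_{s\le t}\lambda_s$, and let $\sigma_t\le s_t$ be the latest day up to $t$ attaining it. A day-$t$ unit of value $v$ buys on day $s_t$ if
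\begin{equation}\label{eq:fresh}
y_t\le v-ct\qquad\text{and}\qquad y_t\le\mu_t+(1-r)v.
\end{equation}
Otherwise it buys on day $\sigma_t$ if $\mu_t\le rv-ct$, and does not buy if this fails too. So the revenue from the units of day $t$ is determined by the \emph{state} $(s_t,y_t,\sigma_t,\mu_t)$. If $r=0$, it is determined by $(s_t,y_t)$: stale purchases then pay nothing, and the first inequality of~\eqref{eq:fresh} implies the second because $\mu_t+ct\ge0$.

As in~\cite{BRV,ABL}, we first restrict the possible prices. Let
\[
Y=\{v(i,t)-ct,\ r\,v(i,t)-ct:\ i\le N,\ t\le T\}\cup\{\infty\}.
\]
If $r=0$ let $Z=Y$. Otherwise let $Z=Y\cup\{y+(1-r)v(i,t):y\in Y,\ i\le N,\ t\le T\}$.

\begin{lemma}\label{lem:levels}
Some optimal pricing has $\lambda_t\in Z$ and $\mu_t\in Y$ for all $t$.
\end{lemma}
\begin{proof}
Write $\lceil x\rceil_Y$ and $\lceil x\rceil_Z$ for $x$ rounded up into $Y$ and into $Z$. Given any pricing, define
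\[
\lambda'_s=\max\{\lceil\lambda_s\rceil_Z,\ \lceil\mu_s\rceil_Y\}\ \ge\ \lambda_s.
\]
Since $Y\subseteq Z$ and $\mu_s$ is non-increasing in $s$, we get $\mu'_t=\lceil\mu_t\rceil_Y$, and day $\sigma_t$ still attains this minimum. Since $\mu_{s_t}=\mu_t$, we get $y'_t=\max\{\lceil y_t\rceil_Z,\mu'_t\}$, and day $s_t$ still attains this minimum. So all four coordinates of the state weakly increase.

Suppose a unit satisfied~\eqref{eq:fresh}. The first inequality survives because $v-ct\in Y$. The second survives because $\mu'_t+(1-r)v\in Z$ if $r>0$, and follows from the first if $r=0$. The unit now pays $y'_t+cs'_t\ge y_t+cs_t$.

Any other unit that bought had $\mu_t\le rv-ct$. As $rv-ct\in Y$, it still buys. It pays at least $\mu'_t+c\sigma'_t\ge\mu_t+c\sigma_t$.

Rounding thus never lowers the revenue, and there are only finitely many rounded pricings.
\end{proof}

Call a pair $(s,y)$ \emph{admissible} on day $t$ if $\max\{1,t-d+1\}\le s\le t$, $y+cs\ge0$, and $s=t$ in case $y=\infty$.

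\begin{lemma}\label{lem:steps}
A sequence of admissible pairs $(s_t,y_t)$, $t=1,\dots,T$, arises from some pricing if and only if every step $t\ge2$ is of one of three kinds:
\begin{description}
\item[Stay:] $(s_t,y_t)=(s_{t-1},y_{t-1})$;
\item[Drop:] $s_t=t$ and $y_t\le y_{t-1}$;
\item[Expire:] $s_{t-1}=t-d$ and $y_t>y_{t-1}$.
\end{description}
\end{lemma}
\begin{proof}
Take a pricing. If $\lambda_t\le y_{t-1}$, step $t$ is a drop. Otherwise every day in $(s_{t-1},t]$ has level above $y_{t-1}$. The step is then a stay if $s_{t-1}$ is still fresh, and an expiry if it is not.

Conversely, take such a sequence. The day $s_t$ strictly increases at every step other than a stay. So we may set $\lambda_{s_t}=y_t$ for all $t$, and set all other levels to $\infty$. Fix $t$, and consider a day $s_{t'}\ne s_t$ that is fresh on day $t$.

If $s_{t'}<s_t$, then $t'<t$. No step $\tau\in(t',t]$ is an expiry, since $s_{\tau-1}\ge s_{t'}>t-d\ge\tau-d$. Hence $y_{t'}\ge y_t$.

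If $s_{t'}>s_t$, then $t'>t$. No step in $(t,t']$ is a drop, since $s_{t'}\le t$. At least one is therefore an expiry, and $y_{t'}>y_t$.

Thus $y_t$ is the lowest fresh level, and $s_t$ is the latest fresh day attaining it. When $y_t=\infty$ the latter holds by admissibility.
\end{proof}

\begin{theorem}\label{thm:alg}
For every $d$, $r$ and linear storage cost, optimal prices can be computed with a number of arithmetic operations polynomial in $N$ and $T$. For $r=0$, $O(NT^2d)$ operations suffice.
\end{theorem}
\begin{proof}
With $\mu_0=\infty$, we have $(\sigma_t,\mu_t)=(s_t,y_t)$ if $y_t\le\mu_{t-1}$, and $(\sigma_t,\mu_t)=(\sigma_{t-1},\mu_{t-1})$ otherwise.

Build a layered graph. Layer $t$ consists of the states $(s,y,\sigma,\mu)$ with $(s,y)$ admissible on day $t$, $y\in Z$, $\sigma\le t$ and $\mu\in Y$. In layer $1$ we require $(\sigma,\mu)=(s,y)$. Edges follow Lemma~\ref{lem:steps} and the update rule above. The weight of a state is the revenue it determines for its day. By Lemma~\ref{lem:steps}, every path through all layers is realized by a pricing whose revenue is the weight of the path. By Lemma~\ref{lem:levels}, some optimal pricing gives such a path. So a heaviest path yields optimal prices. Since $|Y|=O(NT)$ and $|Z|=O(N^2T^2)$, the graph has $O(N^3T^5d)$ vertices.

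For $r=0$ we omit $(\sigma,\mu)$, so a layer has $O(d|Y|)$ states. We sort $Y$ once by merging the sorted values of the days. The weight of $(s,y)$ in layer $t$ is $(y+cs)\cdot|\{i:v(i,t)\ge y+ct\}|$, or $0$ if $y=\infty$. One scan of $Y$ gives all these counts for a layer. A stay has one possible predecessor. The best predecessor for a drop is a suffix maximum over the levels of the previous layer. The best predecessor for an expiry is a prefix maximum over its states with $s=t-d$. Each of the $T$ layers therefore takes $O(d|Y|)=O(NTd)$ operations.
\end{proof}

\section{Conclusion and Future Directions}

With linear storage costs, the seller of a degradable good faces two separate obstacles. The start of the horizon can limit her to a $1/d$ share of the no-storage revenue. Competition from her own old offers can limit her to a $(1-r)/\varphi(d)$ share. For large $d$ her worst case is, up to a factor $1-o(1)$, simply the smaller of the two. Her optimal prices can be found in polynomial time.

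Some questions remain. We have placed $\varphi(d)/\sqrt d$ asymptotically between $1$ and $\sqrt{3/2}$, but have not found its limit or shown that it has one. We do not know whether the upper bound of Theorem~\ref{thm:upper} is an equality for all $d$ and $r$. Finally, Corollary~\ref{cor:gradual} covers gradual decay only when $d\ge200$ and the first loss of value is at least $8/\sqrt d$. For a general decay profile, we leave open both the worst-case revenue and the complexity of optimal pricing.

\end{document}
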